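\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Wis}{\operatorname{Wishart}}
\newcommand{\TW}{\mathrm{TW}_1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\emph{Proof} }
\newcommand{\rem}{\medskip\noindent\emph{Remark.} }
\def\bA{\boldsymbol A}\def\bB{\boldsymbol B}\def\bC{\boldsymbol C}
\def\bE{\boldsymbol E}\def\bG{\boldsymbol G}\def\bH{\boldsymbol H}
\def\bI{\boldsymbol I}\def\bK{\boldsymbol K}\def\bM{\boldsymbol M}
\def\bP{\boldsymbol P}\def\bQ{\boldsymbol Q}\def\bR{\boldsymbol R}
\def\bS{\boldsymbol S}\def\bT{\boldsymbol T}\def\bU{\boldsymbol U}
\def\bV{\boldsymbol V}\def\bW{\boldsymbol W}\def\bX{\boldsymbol X}
\def\bY{\boldsymbol Y}\def\bZ{\boldsymbol Z}\def\bz{\boldsymbol z}
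\def\bSig{\boldsymbol\Sigma}\def\bPsi{\boldsymbol\Psi}
\def\bGam{\boldsymbol\Gamma}\def\bLam{\boldsymbol\Lambda}
\def\bOm{\boldsymbol\Omega}\def\bUp{\boldsymbol\Upsilon}
\def\cF{\mathcal F}\def\cE{\mathcal E}\def\cL{\mathcal L}\def\cM{\mathcal M}

\begin{document}
\begin{frontmatter}
\title{The Largest Eigenvalue of the Power Inverse Wishart\\
MAP Estimator with a General Scale Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The power inverse Wishart prior gives an easily computed maximum a
posteriori (MAP) estimator of a large covariance matrix. Its largest
eigenvalue is known to have a Tracy--Widom limit when the true
covariance matrix and the scale matrix of the prior are both multiples
of the identity. For other scale matrices the estimator is a nonlinear
function of non-commuting matrices, and the problem was left open. We
prove the Tracy--Widom limit for general well-conditioned scale
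matrices, every real power $q>0$ and every limiting ratio of sample
size to dimension. When this ratio is finite, the true covariance
matrix may be general too. We show that the usual centring can fail for
$q\ge3/2$ and compute the leading correction. When the dimension is
much larger than the sample size, we also treat priors whose influence
does not vanish in the limit.
\end{abstract}
\end{frontmatter}

\section{Introduction}

With few observations in high dimension, the sample covariance matrix
$\bS$ is singular and its leading eigenvalues are too large. To repair
both defects, Nielsen and Sporring \cite{ns} introduced the power
inverse Wishart prior with parameters $(\bPsi,m,q)$ and derived the
corresponding MAP estimator $\hat\bSig$ of the covariance matrix
$\bSig$. Their main asymptotic result \cite[Theorem~5]{ns} is a
Tracy--Widom limit for the largest eigenvalue of $\hat\bSig$, when the
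sample size $n$ and the dimension $p$ grow with
$n/p\to\gamma\in[0,\infty]$. It requires $\bSig=\bI$,
$\bPsi=\alpha\bI$ and an integer $q$. Their own application uses an
autoregressive $\bPsi$, and they ask what happens for general $\bPsi$,
general $\bSig$ and non-integer $q$.

If $\bPsi=\alpha\bI$, the eigenvalues of $\hat\bSig$ are functions of
those of $\bS$, and one can appeal to the results for $\bS$ in
\cite{johnstone,ek03,ek07,bpz,ls,ky}; see \cite{cl,hhb} for recent
extensions. For general $\bPsi$ no such relation holds. The closest
Tracy--Widom theorems we know concern free sums \cite{jp} and ordinary
or ridge-regularized $F$-matrices \cite{hpz,li}. When $\bPsi$ is
proportional to $\bSig$, the estimator is a free product of the kind
for which local laws are studied in \cite{dj}. None of these gives the
limit law of the largest eigenvalue of $\hat\bSig$.

In this paper we answer the question. Theorem~\ref{thm:main} gives the
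Tracy--Widom limit, with an explicit scale, for all bounded
well-conditioned $\bPsi$, all real $q>0$ and all
$\gamma\in[0,\infty]$. For $\gamma<\infty$ the matrix $\bSig$ is
subject only to the usual regularity conditions, and it need not
commute with $\bPsi$. This is more than a negligible perturbation of
the result for $\bS$. The prior moves the largest eigenvalue by an
amount of order $n^{-1/q}$, which for large $q$ far exceeds the
fluctuations of order $n^{-2/3}$. Theorem~\ref{thm:centre} computes
the shift and shows that the statement in \cite{ns} is false for
general $\bPsi$ already when $q=2$. For $\gamma=0$,
theorem~\ref{thm:large} also removes the bounds on $m$ and
$\|\bPsi\|$.

We derive the estimator for real $q$ in section~\ref{sec:map} and
explain in section~\ref{sec:edges} how conditional limit theorems give
unconditional ones. In section~\ref{sec:split} we find a conditionally
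Wishart distributed part of the estimator. The limit theorems follow in
sections~\ref{sec:asymp} and~\ref{sec:large}.

\section{Maximum A Posteriori Estimation with a Real Power}\label{sec:map}

Let $\bS$ be the empirical covariance matrix, with divisor $n$, of $n$
independent $p$-dimensional normal vectors with common unknown mean and
covariance matrix $\bSig$. We use a flat prior for the mean and the
prior density proportional to
\[
 \exp\Big(-\tfrac12\tr\big((\bPsi^{-1/2}\bSig\bPsi^{-1/2})^{-q}\big)\Big)\,
 |\bSig|^{-(qm+p+1)/2}.
\]
Here $q>0$ and $m\ge0$ are real, and the prior may be improper. Put
\[
 N=n+p+qm+1,\qquad \beta=(q/N)^{1/q},
\]
and let $\varphi:[0,\infty)\to[1,\infty)$ be the inverse of
$y\mapsto y-y^{1-q}$. Its derivative
$\varphi'=1/(1+(q-1)\varphi^{-q})$ lies between $1$ and $1/q$. For
integer $q$ the next result is \cite[Theorem~3]{ns}. The extension is
elementary; see \cite{dt} for a general theory of such penalties.

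\begin{theorem}\label{thm:map}
The MAP estimator exists, is unique, and equals
\[
 \hat\bSig=\beta\,\bPsi^{1/2}\,
 \varphi\Big(\frac n{N\beta}\bPsi^{-1/2}\bS\bPsi^{-1/2}\Big)\bPsi^{1/2}.
\]
\end{theorem}

\pf Maximize over the mean and put
$\bUp=\bPsi^{1/2}\bSig^{-1}\bPsi^{1/2}$ and
$\bW=\bPsi^{-1/2}\bS\bPsi^{-1/2}$. We must maximize
$N\log|\bUp|-\tr\bUp^q-n\tr(\bW\bUp)$. This tends to $-\infty$ when an
eigenvalue of $\bUp$ tends to $0$ or $\infty$, so a maximizer exists.
It satisfies $n\bW=N\bUp^{-1}-q\bUp^{q-1}$. With
$\bM=(\beta\bUp)^{-1}$ this reads $\bM-\bM^{1-q}=n\bW/(N\beta)$. Since
$\bW\ge0$, we get $\bM\ge\bI$ and then
$\bM=\varphi(n\bW/(N\beta))$.\qed

\medskip
A common normalization for all values of $\gamma$ is convenient. Put
\[
 d=\min(n-1,p),\quad \nu=\max(n-1,p),\quad \eps=\sqrt{d/\nu},\quad
 s_0=\eps d^{-2/3}\ge\nu^{-2/3},
\]
and $\bR=n\bS/\nu$, $\bH=N\hat\bSig/\nu$, $\bB=N\beta\bPsi/\nu$,
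$b=\|\bB\|$. In the terminology of \cite{ns}, $\bB$ is the rescaled
matrix floor. With $r=\varphi^{1-q}$ we have
\begin{equation}\label{eq:H}
 \begin{split}
 \bH&=\bB^{1/2}\varphi(\bB^{-1/2}\bR\bB^{-1/2})\bB^{1/2}\\
 &=\bR+\bB^{1/2}r(\bB^{-1/2}\bR\bB^{-1/2})\bB^{1/2}.
 \end{split}
\end{equation}
We may write $\bR=\bSig^{1/2}\bX\bX^\top\bSig^{1/2}$, where $\bX$ is
$p\times(n-1)$ with independent $\mathcal N(0,1/\nu)$ entries. If
$p>n-1$, then $\bX=\bU\bLam^{1/2}$, where $\bU$ is a uniformly
distributed orthonormal $p\times d$ frame and
$p\bLam\sim\Wis(p,\bI_d)$ is independent of $\bU$. In this case we put
$\bY=\bSig^{1/2}\bU$, $\bC_0=\bY\bY^\top$ and $\cF_0=\sigma(\bU)$.
Otherwise we put $\bC_0=\bSig$ and let $\cF_0$ be trivial. In both
cases
\begin{equation}\label{eq:cond}
 \nu\bR\sim\Wis(\nu,\bC_0)\text{ given }\cF_0,\qquad
 \rank\bC_0=d,\qquad \bC_0\le\bSig .
\end{equation}

Fix a small $\tau>0$. The first of the following conditions is assumed
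from now on, the second only where stated.
\begin{itemize}
\item[(A)] $q$ is fixed, $n,p\to\infty$,
 $n/p\to\gamma\in[0,\infty]$, $\tau\bI\le\bSig\le\tau^{-1}\bI$, and
 $\|\bPsi\|\,\|\bPsi^{-1}\|\le\tau^{-1}$.
\item[(B)] $b^q=O(\nu^{-2/3-\tau})$, that is,
 $\|\bPsi\|^q(N/\nu)^{q-1}=O(\nu^{1/3-\tau})$.
\end{itemize}
In the setting of \cite{ns}, where $\|\bPsi\|=O(1)$ and $m=O(p)$, we
have $b^q=O(1/\nu)$, so (B) holds.

Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, matrix
error terms refer to the operator norm, and \emph{whp} means with
probability tending to one. An $\ell\times\ell$ GOE matrix $\bG$ has
density proportional to $\exp(-\ell\tr\bG^2/4)$, and $\TW$ is the
corresponding Tracy--Widom law. We use two bounds from \cite{ds}
without comment. The singular values of a standard Gaussian
$\ell\times k$ matrix, $k\le\ell$, are within $\sqrt k+t$ of
$\sqrt\ell$ with probability at least $1-2e^{-t^2/2}$, and
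$P(\|\bG\|>2+t)\le2e^{-\ell t^2/4}$.

\section{Regular edges and conditioning}\label{sec:edges}

We shall reduce the estimator to one of two classical models.

\begin{definition}
Let $\bC$ be symmetric and deterministic with $\|\bC\|=O(1)$. In the
Wishart model $\ell\bK\sim\Wis(\ell,\bC)$, where $\bC\ge0$ has
dimension of order $\ell$ and a fixed fraction of its eigenvalues are
bounded away from $0$. In the Gaussian model $\bK=\bC+\sqrt t\,\bG$,
where $\bG$ is an $\ell\times\ell$ GOE matrix and $t\asymp1$. For
$w>\lambda_1(\bC)$ put, respectively,
\[
 z(w)=w+\frac w\ell\tr\big(\bC(w-\bC)^{-1}\big),\qquad
 z(w)=w+\frac t\ell\tr(w-\bC)^{-1}.
\]
Let $w_*$ minimize the strictly convex function $z$. The edge is
$e=z(w_*)$, and the scale $s$ is given by $s^3=w_*^4z''(w_*)/2$ and
$s^3=t^2z''(w_*)/2$, respectively. The model is regular if
$w_*-\lambda_1(\bC)$ is bounded away from $0$.
\end{definition}

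The first lemma collects the known results we need.

\begin{lemma}\label{lem:known}
Put $\kappa_j=(3\pi j/(2\ell))^{2/3}$ and
$\delta_j=\ell^{1/100}(\ell^{-2/3}j^{-1/3}+\kappa_j^2)$. Uniformly over
regular models with given constants,
$\ell^{2/3}(\lambda_1(\bK)-e)/s$ converges in distribution to $\TW$,
and for large $\ell$
\[
 P\big(|\lambda_j(\bK)-e+s\kappa_j|>\delta_j\big)\le\ell^{-2},
 \qquad j\le\sqrt\ell .
\]
\end{lemma}

\pf The function $z$ is analytic and bounded on a disc of fixed radius
about $w_*$, and $z''(w_*)\asymp1$. Hence the solution $w$ of $z(w)=x$
is a power series in $\sqrt{x-e}$ with real coefficients and radius of
convergence bounded below. The deterministic approximation to the
eigenvalue distribution, with mass $1/\ell$ per eigenvalue, has
Stieltjes transform $-1/w$ in the first model and $(w-x)/t$ in the
second. Only odd powers contribute to the imaginary part. The density
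on a fixed interval to the left of $e$ is therefore
\[
 \pi^{-1}s^{-3/2}\sqrt{e-x}\,\big(1+O(e-x)\big),
\]
and the upper $j/\ell$-quantile is $e-s\kappa_j+O(\kappa_j^2)$. At such
an edge the Tracy--Widom limit holds, and for any $\eta,D>0$ the
eigenvalue $\lambda_j$ is within $\ell^{-2/3+\eta}j^{-1/3}$ of its
quantile with probability $1-O(\ell^{-D})$. For the Wishart model this
is \cite[Theorem~3.14 and Corollary~3.19]{ky}, which builds on
\cite{ls}. For the Gaussian model it is
\cite[Corollary~2.9 and Theorem~2.11]{aeks}.

Two points about \cite{aeks} need checking. The Dyson equation there
includes the extra diagonal variance of the GOE. This replaces each
eigenvalue of $\bC$ by a semicircle law of variance $t/\ell$, and so
changes $z$ by only $O(1/\ell)$ on the disc. Also, the solution must be
bounded for $\operatorname{Re}x$ near $e$. This holds because $w$ lies
in the disc when $x$ is near $e$, while
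$\operatorname{Im}w\ge\operatorname{Im}x$ always.\qed

\medskip
We shall apply lemma~\ref{lem:known} conditionally, as is done for
$F$-matrices in \cite{hpz}. This gives a random centre, which here
depends on the data in a complicated way. The next lemma shows that it
can always be replaced by a constant.

\begin{lemma}\label{lem:transfer}
Let $\cF$ be a $\sigma$-field, let $\bH'$ be symmetric with
$\|\bH-\bH'\|=o_P(s_0)$, and let $x_0$, $e_*$ and $s_*$ be
deterministic. Let $\bK(y)$ be random matrices indexed by an interval
of fixed length. Suppose that the following hold whp.
\begin{itemize}
\item[(a)] For all $y$ and $j\le d$, $\lambda_j(\bH')>x_0+\eps y$ if
 and only if $\lambda_j(\bK(y))>e_*$.
\item[(b)] Given $\cF$, $\bK(y)$ is a regular model, uniformly in $y$,
 with $\ell\asymp d$. Only $\bC=\bC(y)$ depends on $y$, and its first
 two derivatives are bounded.
\item[(c)] The edge satisfies $e(y_*)=e_*$ and $-e'(y_*)\asymp1$ at an
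 $\cF$-measurable point $y_*$ bounded away from the endpoints, and
 $\eps\ell^{-2/3}s(y_*)/|e'(y_*)|=s_*(1+o(1))$.
\end{itemize}
Then $E=x_0+\eps y_*$ equals $E_0+o_P(s_0)$ for a deterministic $E_0$,
and $(\lambda_1(\bH)-E_0)/s_*$ converges in distribution to $\TW$.
\end{lemma}

\pf By (b) and the implicit function theorem, $e''$ and $s'$ are
bounded. Apply lemma~\ref{lem:known}, given $\cF$, at
$y=y_*+u\ell^{-2/3}s(y_*)/|e'(y_*)|$ with $u$ fixed. By (a) and (c),
$(\lambda_1(\bH)-E)/s_*$ converges to $\TW$. As $s_*\asymp s_0$, it
remains to prove the claim about $E$.

Let $k=\lfloor d^{2/5}\rfloor$. For $j\le2k$ and a large constant $K$,
put $y_j^\pm=y_*-s(y_*)\kappa_j/|e'(y_*)|\pm K\delta_j$. Then
\[
 e(y_j^\pm)-s(y_j^\pm)\kappa_j=e_*\mp K|e'(y_*)|\delta_j+o(\delta_j).
\]
By lemma~\ref{lem:known} and a union bound, whp
$\lambda_j(\bK(y_j^+))<e_*<\lambda_j(\bK(y_j^-))$ for all $j\le2k$.
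Hence $\lambda_j(\bH')=E-D j^{2/3}+O(\eps\delta_j)$, where the random
variable $D$ does not depend on $j$. Let $L_k$ be the average of the
$k$ largest eigenvalues of $\bH$, and let $a_k$ be the average of
$j^{2/3}$ over $j\le k$. The averages of $\delta_j$ over $j\le k$ and
$j\le2k$ are $O(d^{1/100-4/5})=o(d^{-2/3})$, and
$a_{2k}/a_k\to2^{2/3}$. Eliminating $D$ gives
\begin{equation}\label{eq:extrap}
 E=\frac{a_{2k}L_k-a_kL_{2k}}{a_{2k}-a_k}+o_P(s_0).
\end{equation}

A Lipschitz function of a symmetric matrix is Lipschitz in the
Frobenius norm, with the same constant. By \eqref{eq:H} and (A),
$\bX\mapsto\bH$ is therefore $O(1)$-Lipschitz on $\{\|\bX\|\le3\}$, an
event which holds whp. By the Hoffman--Wielandt inequality, $L_k$ and
$L_{2k}$ are $O(k^{-1/2})$-Lipschitz there. Gaussian concentration,
applied to Lipschitz extensions, shows that they are within
$O_P((k\nu)^{-1/2})$ of constants. This is $o_P(s_0)$, because
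$s_0=\nu^{-1/2}d^{-1/6}$ and $k/d^{1/3}\to\infty$. Now use
\eqref{eq:extrap}.\qed

\section{Regularization: Floor and Wishart part}\label{sec:split}

Under (B) the prior acts only on the small eigenvalues of
$\bB^{-1/2}\bR\bB^{-1/2}$. We want to condition on enough information
to determine this action, while keeping a Wishart distribution for the
rest. Conditioning on the small eigenvalues themselves would destroy
that distribution. Instead we iterate the following variant of the
classical partitioning theorem \cite[Chapter~7]{anderson}.

\begin{lemma}\label{lem:split}
Let $\bV\sim\Wis(\ell,\bGam)$ with $\rank\bGam=d'\le\ell$, and let
$\cM\subset\ran\bGam$ be a subspace of dimension $k<d'$. There is a
unique decomposition $\bV=\bV_1+\bV_2$ into positive semi-definite
matrices with $\ran\bV_1\subset\cM$ and $\rank\bV_2=d'-k$. We have
$\bV_1\sim\Wis(\ell-d'+k,\bGam_1)$ with $\|\bGam_1\|\le\|\bGam\|$.
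Given $\bV_1$ and $\ran\bV_2$, we have $\bV_2\sim\Wis(\ell+k,\bGam_2)$,
where $\bGam_2\le\bGam$ and $\rank(\bGam-\bGam_2)=k$.
\end{lemma}

\pf Work in $\ran\bGam$, with the first $k$ coordinates spanning $\cM$.
Only the upper left block of $\bV_2$ can differ from that of $\bV$. The
rank condition then forces
\[
 \bV_2=\bT\bV_{22}\bT^\top,\qquad
 \bT=\begin{pmatrix}\bV_{12}\bV_{22}^{-1}\\ \bI\end{pmatrix},\qquad
 \bV_1=\bV_{11\cdot2}\oplus0,
\]
where $\bV_{11\cdot2}$ is the Schur complement. The matrix $\bT$ and
the subspace $\ran\bV_2$ determine each other. In the variables
$(\bV_{11\cdot2},\bV_{12}\bV_{22}^{-1},\bV_{22})$ the Jacobian is
$|\bV_{22}|^k$, so the density is proportional to
\[
 |\bV_{11\cdot2}|^{\frac{\ell-d'-1}2}e^{-\frac12\tr(\bGam^{-1}\bV_1)}\cdot
 |\bV_{22}|^{\frac{(\ell+k)-(d'-k)-1}2}
 e^{-\frac12\tr(\bT^\top\bGam^{-1}\bT\bV_{22})}.
\]
This gives both distributions, with
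$\bGam_1=((\bGam^{-1})_{11})^{-1}\oplus0$ and
$\bGam_2=\bT(\bT^\top\bGam^{-1}\bT)^{-1}\bT^\top$. Finally,
$\bGam^{-1/2}\bGam_2\bGam^{-1/2}$ is an orthogonal projection of rank
$d'-k$.\qed

\begin{theorem}\label{thm:split}
Assume (B).
\begin{itemize}
\item[(i)] If $\gamma>1$, or $q\le1$, or $\bPsi$ is a multiple of
 $\bI$, then $\lambda_1(\bH)=\lambda_1(\bR)+o_P(\nu^{-2/3})$.
\item[(ii)] If $0<\gamma\le1$ and $q>1$, then on an enlarged
 probability space there is a $\sigma$-field $\cF\supset\cF_0$ such that
 \[
  \bH=\bA+\bR'+o_P(\nu^{-2/3}).
 \]
 Here $\bA$ is $\cF$-measurable with $\|\bA\|=o_P(1)$, and
 $\nu\bR'\sim\Wis(\ell,\bC)$ given $\cF$, where $\ell/\nu\to1$,
 $\bC\le\bC_0$ and $\rank(\bC_0-\bC)=o(\nu)$. If $\gamma<1$, we may
 take $\cF=\cF_0$, $\bR'=\bR$ and
 \begin{equation}\label{eq:A}
  \bA=\bB-\bY(\bY^\top\bB^{-1}\bY)^{-1}\bY^\top .
 \end{equation}
\end{itemize}
\end{theorem}

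\pf We have $r(x)\asymp(1+x)^{1-q}$. Whp the eigenvalues of
$\bB^{-1/2}\bR\bB^{-1/2}$ are $O(1/b)$, and if $\gamma\ne1$ the
non-zero ones are of exact order $1/b$. For $q\le1$ or $\gamma>1$,
\eqref{eq:H} thus gives $\bH=\bR+O_P(b^q)$. If $\bB=b\bI$, then
$\lambda_1(\bH)-\lambda_1(\bR)=b\,r(\lambda_1(\bR)/b)=O_P(b^q)$. This
proves (i). If $\gamma<1$ and $q>1$, then $r(\bB^{-1/2}\bR\bB^{-1/2})$
is within $O_P(b^{q-1})$ of the projection onto the orthogonal
complement of $\ran(\bB^{-1/2}\bY)$. This gives (ii) with
\eqref{eq:A}.

There remains the case $\gamma=1$, $q>1$, where the spectrum has no gap
at $0$. Put $\tilde\bB=\bB/b$ and
$\bW=\tilde\bB^{-1/2}\bR\tilde\bB^{-1/2}$, and let
\[
 a=\tau/(2q),\qquad \zeta=\nu^{-a},\qquad
 k=\lceil\nu^{1-a/4}\rceil,\qquad J=\lceil12/a\rceil .
\]
The function $f(y)=b\,(r(y/b)-r(\zeta/b))_+$ is $1$-Lipschitz and
vanishes for $y\ge\zeta$. It differs from $b\,r(y/b)$ by at most
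$b^q\zeta^{1-q}=o(\nu^{-2/3})$, so
\begin{equation}\label{eq:trunc}
 \bH=\tilde\bB^{1/2}\big(\bW+f(\bW)\big)\tilde\bB^{1/2}+o(\nu^{-2/3}).
\end{equation}

We first construct $\cF$. Let $\cE_0=\ran\bW$, which is
$\cF_0$-measurable, and take negative powers of $\bW$ on $\cE_0$. Let
$\bOm$ be an independent standard Gaussian $p\times k$ matrix,
projected onto $\cE_0$. Put $\cL_0=\{0\}$ and
\[
 \cL_j=\ran\big(\bOm,\bW^{-1}\bOm,\dots,\bW^{-(j-1)}\bOm\big),\qquad
 \cE_j=\cE_0\ominus\bW^{-1}\cL_j,
\]
where $\ominus$ denotes the orthogonal complement within $\cE_0$. Let
$\cM_j=\cL_{j+1}\cap\cE_j$. For a subspace $\cL\subset\cE_0$ write
$\bW[\cL]=\bW^{1/2}\boldsymbol\Pi\bW^{1/2}$, where $\boldsymbol\Pi$
projects orthogonally onto $\bW^{-1/2}\cL$. This matrix has range
$\cL$. The spaces $\bW^{-1/2}\cL_j$ and $\bW^{-1/2}\cE_j$ are
orthogonal complements in $\cE_0$, and $\cL_j\subset\cL_{j+1}$. Hence
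$\dim\cM_j=\dim\cL_{j+1}-\dim\cL_j\le k$ and
\begin{equation}\label{eq:step}
 \bW=\bW[\cL_j]+\bW[\cE_j],\qquad
 \bW[\cE_j]=\bW[\cM_j]+\bW[\cE_{j+1}].
\end{equation}

Let $\mathcal G_j$ be generated by $\cF_0$, $\bOm$ and the pairs
$(\bW[\cM_i],\cE_{i+1})$ with $i<j$. Since
$\cL_{j+1}=\ran\bOm+(\cE_0\ominus\cE_j)$, the space $\cM_j$ is
$\mathcal G_j$-measurable. By uniqueness, the second identity in
\eqref{eq:step} is the decomposition of lemma~\ref{lem:split}.
Induction from \eqref{eq:cond} now shows that, given $\mathcal G_j$,
the matrix $\nu\bW[\cE_j]$ is Wishart distributed with
$\nu+\dim\cL_j$ degrees of freedom. At each step its scale matrix
decreases by a matrix of rank at most $k$. The lemma also gives
$\|\bW[\cM_j]\|=O_P((\nu-d+Jk)/\nu)=o_P(1)$. With $\cF=\mathcal G_J$,
the matrix $\bR'=\tilde\bB^{1/2}\bW[\cE_J]\tilde\bB^{1/2}$ therefore
has the required distribution, and
$\bW[\cL_J]=\sum_{j<J}\bW[\cM_j]$ is $\cF$-measurable and $o_P(1)$.

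Next we show that $f(\bW)$ is almost $\cF$-measurable. Let $\bP$
project onto the orthogonal complement of $\cE_J$ in $\mathbb R^p$, and
let $\bQ$ be the spectral projection of $\bW$ for $[0,\zeta]$. By
interlacing with a compression to $d-k$ dimensions, the $(k+1)$th
smallest eigenvalue of $\bW$ on $\cE_0$ is whp at least a constant
times $(k/\nu)^2\ge\nu^{-a/2}$, and so exceeds $\zeta$. The coordinates
of $\bOm$ along the $k$ lowest eigenvectors in $\cE_0$ form a standard
Gaussian $k\times k$ matrix $\bOm_1$. Whp $\|\bOm_1^{-1}\|\le\nu^2$ and
$\|\bOm\|\le\nu$. As in the analysis of randomized subspace iteration
\cite{hmt}, take a unit vector $u\in\ran\bQ\cap\cE_0$ and choose
$\xi\in\mathbb R^k$ such that $\bOm\xi$ has the component $\bW^Ju$
along these $k$ eigenvectors. Then $\|\xi\|\le\nu^2\zeta^J$ and
\[
 \|\bW^{-J}\bOm\xi-u\|=O(\nu^{aJ/2}\nu^3\zeta^J)=O(\nu^{-3}).
\]
Both $\bW^{-J}\bOm\xi$ and $\ker\bW$ lie in $\ran\bP$. Thus
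$\|(\bI-\bP)\bQ\|=O(\nu^{-3})$ whp.

Now $\ran\bP$ is the orthogonal sum of $\ran(\bP\bQ)$ and
$\ran\bP\cap\ker\bQ$. Replacing the first summand by $\ran\bQ$ gives a
projection $\bP'\ge\bQ$ with $\|\bP-\bP'\|=O(\nu^{-3})$. The matrix
$\bW'=\bP'\bW\bP'+\zeta(\bI-\bP')$ agrees with $\bW$ on $\ran\bQ$ and
is at least $\zeta$ on $\ker\bQ$, so $f(\bW')=f(\bW)$. On the other
hand,
\[
 \bW''=\bP\bW\bP+\zeta(\bI-\bP)=\bP\,\bW[\cL_J]\,\bP+\zeta(\bI-\bP)
\]
is $\cF$-measurable. The Lipschitz bound in the Frobenius norm gives
$f(\bW'')=f(\bW)+O(\nu^{-2})$ whp. By \eqref{eq:trunc}, the theorem
holds with
$\bA=\tilde\bB^{1/2}(\bW[\cL_J]+f(\bW''))\tilde\bB^{1/2}$.\qed

\section{Asymptotic results}\label{sec:asymp}

Let $w_0>\|\bSig\|$ minimize
$z_0(w)=w+\frac wn\tr(\bSig(w-\bSig)^{-1})$, and put
\[
 \mu_{n,p}=z_0(w_0),\qquad
 \sigma_{n,p}=n^{-2/3}\big(w_0^4z_0''(w_0)/2\big)^{1/3}.
\]
These are the constants of \cite{ek07} for $\lambda_1(\bS)$. For
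$\bSig=\bI$ they reduce to
\[
 \mu_{n,p}=\big(1+\sqrt{p/n}\big)^2,\qquad
 \sigma_{n,p}=\frac{\sqrt n+\sqrt p}n\big(n^{-1/2}+p^{-1/2}\big)^{1/3}.
\]

\begin{theorem}\label{thm:main}
Assume (A) and (B). If $0<\gamma<\infty$, assume that
$\liminf(w_0-\|\bSig\|)>0$, and if $\gamma=\infty$, assume that
$\bSig=\bI$. Then there are deterministic numbers $\hat\mu$ such that
\[
 \frac{\lambda_1(\hat\bSig)-\hat\mu}{\frac nN\,\sigma_{n,p}}
\]
converges in distribution to $\TW$.
\end{theorem}

The condition on $w_0$ is the standard one for $\bS$ itself
\cite{ek07,ls,ky}, and it holds for $\bSig=\bI$.

\medskip
\pf The case $\gamma=0$ is contained in theorem~\ref{thm:large} below.
If $\gamma>1$, or if $\gamma>0$ and $q\le1$, we combine
theorem~\ref{thm:split}(i) with the limit theorem for $\bS$. This is
lemma~\ref{lem:known} for finite $\gamma$ and \cite{ek03} for
$\gamma=\infty$.

Let $0<\gamma\le1$ and $q>1$, and use theorem~\ref{thm:split}(ii). We
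claim that whp the Wishart model with parameters $(\ell,\bC)$ is
regular, with edge and scale satisfying
\begin{equation}\label{eq:claim}
 e_{\bC}=\gamma\mu_{n,p}+o(1),\qquad
 \ell^{-2/3}s_{\bC}=\gamma\sigma_{n,p}(1+o(1)).
\end{equation}
If $\gamma=1$, then $\bC\le\bSig$ and $\rank(\bSig-\bC)=o(n)$. So
$z-z_0$ tends to $0$, together with its derivatives, on a fixed
neighbourhood of $w_0$. The claim follows by strict convexity.

If $\gamma<1$, then $\ell=p$ and
$\bC=\bSig^{1/2}\bU\bU^\top\bSig^{1/2}$. To prove the claim we may pass
to a subsequence along which $\|\bSig\|$ and the eigenvalue
distribution of $\bSig$ converge. For this step $z_0$ and $w_0$ denote
their limits. For $w>\lim\|\bSig\|$ put
\[
 \chi(w)=\lim\frac1p\tr\big(\bSig(w-\bSig)^{-1}\big),\qquad
 \omega(w)=w\,\frac{\gamma+\chi(w)}{1+\chi(w)}<w .
\]
Then $\gamma z_0=w(\gamma+\chi)$ and
\begin{equation}\label{eq:omega}
 \frac1{\omega(w)}=\frac1w+\frac{1-\gamma}{\gamma z_0(w)}.
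\end{equation}
Hence $\omega'>0$ on $[w_1,\infty)$ for some $w_1$ with
$\lim\|\bSig\|<w_1<w_0$.

Let $\omega(w_1)<y<w_1$. A unit vector with $u^\top\bSig u\ge y$
satisfies $u^\top(w_1-\bSig)u\le w_1-y$. For a standard Gaussian vector
$g$, the Cauchy--Schwarz inequality shows that the Gaussian width of
the set of such vectors satisfies
\[
 \big(\mathbb E\sup_u g^\top u\big)^2\le(w_1-y)\tr(w_1-\bSig)^{-1}
 \le(1-c)(p-d)
\]
for some $c>0$ and all large $p$. By Gordon's escape theorem
\cite{gordon}, a uniformly distributed subspace of codimension
$p-d\to\infty$ whp misses a closed subset of the sphere obeying this
bound. Thus
$\|\bC\|=\lambda_1(\bU^\top\bSig\bU)\le\omega(w_1)+o_P(1)$.

The matrices $\bSig$ and $\bU\bU^\top$ are asymptotically free
\cite{cs}. The $S$-transform is multiplicative \cite{voiculescu}, and
for a projection of normalized trace $\gamma$ it is
$u\mapsto(1+u)/(\gamma+u)$. It follows that
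$p^{-1}\tr(\bC(\omega(w)-\bC)^{-1})\to\chi(w)$ in probability for large
$w$. By the bound on $\|\bC\|$ and analytic continuation, this holds
for all $w>w_1$. Therefore $z(\omega(w))\to\gamma z_0(w)$, together
with derivatives, and $w_*\to\omega(w_0)>\omega(w_1)$. This proves
regularity and the first part of \eqref{eq:claim}. By
\eqref{eq:omega}, $\omega'(w_0)=\omega(w_0)^2/w_0^2$. So
$w_*^4z''(w_*)\to\gamma w_0^4z_0''(w_0)$, which is the second part.

We now apply lemma~\ref{lem:transfer} to $\bH'=\bA+\bR'$. As
$\eps\asymp1$, we can use $x=\eps y$ as the parameter. For $x$ in a
small fixed neighbourhood of $\gamma\mu_{n,p}$ put
\[
 \bK(x)=(x-\bA)^{-1/2}\bR'(x-\bA)^{-1/2}.
\]
Sylvester's law of inertia gives (a) with $e_*=1$. Given $\cF$, this is
the Wishart model with
\begin{equation}\label{eq:Cx}
 \bC(x)=\frac\ell\nu\,(x-\bA)^{-1/2}\bC(x-\bA)^{-1/2}.
\end{equation}
Since $\|\bA\|=o_P(1)$, the difference $\bC(x)-\bC/x$ and its first two
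derivatives are $o_P(1)$. This gives (b), and also
$e(x)=e_{\bC}/x+o_P(1)$, $e'(x)=-e_{\bC}/x^2+o_P(1)$ and
$s(x)=s_{\bC}/x+o_P(1)$. By \eqref{eq:claim}, (c) holds with
$s_*=(n/\nu)\sigma_{n,p}$. Take $\hat\mu=\nu E_0/N$.\qed

\rem One may always take $\hat\mu$ to be the median of
$\lambda_1(\hat\bSig)$ minus $(n/N)\sigma_{n,p}$ times the median of
$\TW$. For $0<\gamma<1$ and $q>1$, the root $E$ of $e(x)=1$ for
\eqref{eq:A} and \eqref{eq:Cx} is random only through $\bU$. So one
simulated frame determines $\hat\mu$ to the required accuracy. In the
cases of theorem~\ref{thm:split}(i), $\hat\mu=(n/N)\mu_{n,p}$ works
whenever $\gamma>0$ or $\bSig=\bI$. In particular we recover
\cite[Theorem~5]{ns}, with the normalization used in its proof. In
general this choice is wrong, as the next result shows.

\begin{theorem}\label{thm:centre}
Suppose that $\bSig=\bI$, $0<\gamma<1$, $q>1$ and $m=O(p)$, and that
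the eigenvalues $\psi_i$ of $\bPsi$ lie in $[\tau,\tau^{-1}]$. Define
$\theta>0$ and $\Delta$ by
\[
 \sum_{i=1}^p\frac\theta{\theta+\psi_i}=n,\qquad
 \Delta=\frac1p\tr\bPsi-\frac{p-n}n\,\theta .
\]
Then
$\hat\mu=\frac nN\mu_{n,p}+\beta\Delta+O(\beta^2)+o(n^{-2/3})$.
\end{theorem}

\pf Let $\bar a=\tr(\bU^\top\bA\bU)/d$, with $\bA$ from \eqref{eq:A}.
The non-zero eigenvalues of $\bC(x)$ are those of
\[
 \bU^\top(x-\bA)^{-1}\bU=(x-\bar a)^{-1}\bI
 +x^{-2}(\bU^\top\bA\bU-\bar a\bI)+O(b^2).
\]
The middle term is $O(b)$ and has trace zero, so it changes $z$ by
$O(b^2)$ near the minimum. Hence $e(x)=(1+\eps)^2/(x-\bar a)+O(b^2)$,
and
\begin{equation}\label{eq:E}
 E=(1+\eps)^2+\bar a+O(b^2).
\end{equation}

To find $\bar a$ we may assume that $\bB$ is diagonal, with entries
$b_i$. Let $x_i^\top$ be the rows of $\bX$, and put
$\bM=\bX^\top\bB^{-1}\bX$ and $\bM_i=\bM-x_ix_i^\top/b_i$. The
projection onto $\ran(\bB^{-1/2}\bX)$ has diagonal entries
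$\pi_i=\theta_i/(b_i+\theta_i)$, where $\theta_i=x_i^\top\bM_i^{-1}x_i$.
By \eqref{eq:A},
\[
 d\,\bar a=\tr(\bU^\top\bB\bU)-\sum_ib_i\pi_i,\qquad \sum_i\pi_i=d .
\]
Whp $\|\bM_i^{-1}\|=O(b)$ for all $i$. Given such an $\bM_i$, the
variable $\theta_i$ has standard deviation $O(bp^{-1/2})$ and mean
$\tr\bM_i^{-1}/p$. This mean is within $O(b/p)$ of
$\bar\theta=\tr\bM^{-1}/p$. Thus
\[
 \frac1p\sum_i\Big|\pi_i-\frac{\bar\theta}{b_i+\bar\theta}\Big|
 =O_P(p^{-1/2}).
\]
From $\sum_i\pi_i=d$ we get
$\bar\theta=(N\beta/\nu)\theta\,(1+O_P(p^{-1/2}))$, and then
$\sum_ib_i\pi_i=\bar\theta(p-d)+O_P(bp^{1/2})$. Moreover
$\tr(\bU^\top\bB\bU)/d=\tr\bB/p+O_P(bp^{-1/2})$. Consequently
$\bar a=(N\beta/\nu)\Delta+O_P(bp^{-1/2})$. Insert this in
\eqref{eq:E}, and use $b\asymp\beta$, $bp^{-1/2}\le b^2+1/p$ and
$\nu(1+\eps)^2=n\mu_{n,p}+O(1)$.\qed

\medskip
The number $\Delta$ is the arithmetic mean minus the harmonic mean of
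the numbers $\theta+\psi_i$. It is therefore of the order of the
empirical variance of the $\psi_i$, and vanishes only for
$\bPsi=\alpha\bI$. Suppose that this variance is bounded below. Since
$\beta\asymp n^{-1/q}$, the centring $(n/N)\mu_{n,p}$ of \cite{ns} is
then valid if and only if $q<3/2$. For $q>3/2$ the statistic centred in
this way tends to $+\infty$ in probability. For $q<3$ the theorem gives
the centring completely. In particular, for $q=2$,
\[
 \frac{N\lambda_1(\hat\bSig)-n\mu_{n,p}-\sqrt{2N}\,\Delta}{n\sigma_{n,p}}
\]
converges in distribution to $\TW$.

\section{A floor of arbitrary size}\label{sec:large}

We now let $\gamma=0$ and drop condition (B), so that $m$ and
$\|\bPsi\|$ may grow at any rate. Put $h(y)=(\varphi(y)-1)/y$ and
\[
 \bT=\bSig^{1/2}\bB^{-1}\bSig^{1/2},\qquad
 \bT_x=\bSig^{1/2}(x-\bB)^{-1}\bSig^{1/2},\qquad c=\frac1p\tr\bT .
\]
Let $x_0>b$ be the unique solution of $h(c)\tr\bT_x=p$, and put
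\[
 \hat\bT=h(c)^2\bT_{x_0}+h'(c)\bT,\quad v^2=\frac1p\tr\hat\bT^2,\quad
 a=\frac{h(c)^2}p\tr\big(\bSig(x_0-\bB)^{-2}\big).
\]

\begin{theorem}\label{thm:large}
Assume (A) with $\gamma=0$, and suppose that $\liminf(x_0-b)>0$. Then
there are deterministic numbers
$\hat\mu=\frac pN(x_0+2\eps v/a+o(\eps))$ such that
\[
 \frac{Na}{v}\,\frac{n^{1/6}}{p^{1/2}}\,\big(\lambda_1(\hat\bSig)-\hat\mu\big)
\]
converges in distribution to $\TW$.
\end{theorem}

The assumption says that the largest eigenvalue is separated from the
floor. It holds for every size of the floor if the largest eigenvalue
of $\bPsi$ has multiplicity of order $p$. It also holds whenever
$b\to0$. In that case $h(c)\to1$, $ch'(c)=\varphi'(c)-h(c)\to0$ and
$x_0=\tr\bSig/p+o(1)$, so $v/a\sim(\tr\bSig^2/p)^{1/2}$. As
$n^{2/3}\sigma_{n,p}\sim w_0\sim(\tr\bSig^2/n)^{1/2}$, we obtain the
case $\gamma=0$ of theorem~\ref{thm:main}.

As a preliminary, let $\bM$ be a deterministic symmetric $p\times p$
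matrix of bounded norm, whose eigenvalues have mean $\bar m$ and
variance $\rho^2$. Then there is a coupling with a GOE matrix $\bG_1$
such that
\begin{equation}\label{eq:compress}
 \eps^{-1}(\bU^\top\bM\bU-\bar m\bI)=\rho\,\bG_1+o_P(1).
\end{equation}
Indeed, Bernstein's inequality and a net of the sphere give
$\|\bX^\top\bM\bX-\bar m\bI\|\le K\eps\|\bM\|$ whp, with an absolute
constant $K$. We may assume that $\bM$ is diagonal and $\bar m=0$, and
then $\bU^\top\bM\bU=\bX^\top\bM\bX+O_P(\eps^2)$. By the same bound,
rounding the eigenvalues of $\bM$ to a grid of mesh $\eta$ changes
$\eps^{-1}(\bX^\top\bM\bX-\bar m\bI)$ by at most $K\eta$. After
rounding, this matrix is a finite linear combination of independent
matrices $\eps^{-1}(\bX_i^\top\bX_i-(p_i/p)\bI)$, where $\bX_i$
consists of $p_i$ rows of $\bX$. Along a subsequence, $p_i/p\to\pi_i$.
Terms with $\pi_i=0$ are $o_P(1)$. Any other term is orthogonally
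invariant, its eigenvalue distribution tends to the semicircle law of
variance $\pi_i$ \cite{by}, and its norm tends to $2\sqrt{\pi_i}$.
Using the same eigenvectors, it can be coupled with $\sqrt{\pi_i}$
times a GOE matrix up to $o_P(1)$. Summing and letting $\eta\to0$ gives
\eqref{eq:compress}.

\medskip
\pf Write $h=h(c)$ and $\varphi'=\varphi'(c)$. Both lie between $1$ and
$1/q$. The matrices $\bT/c$, $\bT_{x_0}$ and $\hat\bT$ are bounded, and
$\tr\hat\bT/p=h+ch'(c)=\varphi'$. Thus $v\asymp1$, and $a\asymp1$ by
the Cauchy--Schwarz inequality. Put $\bGam=\bU^\top\bT\bU/c$,
$\bGam_x=\bU^\top\bT_x\bU$ and $f(y)=(\varphi(cy)-1)/c$. Since
$\bR=\bY\bLam\bY^\top$, the polar decomposition of $\bB^{-1/2}\bY$
turns \eqref{eq:H} into
\[
 \bH=\bB+\bY F(\bLam)\bY^\top,\qquad
 F(\bLam)=\bGam^{-1/2}f(\bGam^{1/2}\bLam\bGam^{1/2})\bGam^{-1/2}.
\]
By the law of inertia, for $x>b$ and $j\le d$,
\begin{equation}\label{eq:inertia}
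 \lambda_j(\bH)>x\iff\lambda_j\big(F(\bLam)-\bGam_x^{-1}\big)>0 .
\end{equation}

We condition on $\bU$, assuming by \eqref{eq:compress} that
$\bGam=\bI+O(\eps)$, and compute the density of
$\bZ=(F(\bLam)-F(\bI))/(\eps\varphi')$. The inverse of $f$ is
$u\mapsto(1+cu-(1+cu)^{1-q})/c$. Its Taylor coefficients at $f(1)$ are
$g_0=1$, $g_1=1/\varphi'$ and
\[
 g_k=-\binom{1-q}k\varphi(c)^{-q}\Big(\frac c{\varphi(c)}\Big)^{k-1},
 \qquad |g_k|\le(1+q)^k\qquad(k\ge2).
\]
The matrix $\bE=(f(\bGam)-f(1)\bI)/\eps$ is bounded. The map
$\bLam\mapsto\bZ$ is injective, and for $\bZ$ in any fixed ball and $d$
large its inverse is $\bLam=\bI+\eps\Theta(\bZ)$, where
\[
 \Theta(\bZ)=\bZ+\sum_{k\ge2}g_k\eps^{k-1}\bGam^{-1/2}
 \big((\bE+\varphi'\bGam^{1/2}\bZ\bGam^{1/2})^k-\bE^k\big)\bGam^{-1/2}.
\]
Call a series of monomials $\bM_0\bZ\bM_1\cdots\bZ\bM_j$ \emph{small}
if, for each fixed $L$, the weights $L^j\prod_i\|\bM_i\|$ have sum
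$O(\eps)$. Then $\Theta(\bZ)-\bZ$ is small. Since
$\|\bLam-\bI\|\le(2+o_P(1))\eps$, the contraction principle gives
$\|\bZ\|\le3$ whp. On a fixed ball the log-density of $\bZ$ is, up to a
constant,
\[
 \frac{p-d-1}2\tr\log(\bI+\eps\Theta)-\frac{p\eps}2\tr\Theta
 +\log\det D\Theta .
\]
As $p\eps^2=d$, the first two terms equal $-d\tr\bZ^2/4$ plus $d$ times
the trace of a small series. Expand the last term in powers of
$D\Theta-\mathrm{id}$. Each power is a series of maps
$\bV\mapsto\bM\bV\bM'$ with monomials $\bM,\bM'$, and such a map
contributes $(\tr\bM\tr\bM'+\tr(\bM^\top\bM'))/2$ to the trace on
symmetric matrices. The total weight of these terms is $O(\eps)$. On
the ball of radius $L$, the trace of a monomial of degree $j$ is at
most $d$ times its weight, and the gradient of this trace has norm at
most $j/L$ times its weight. The factor $j$ is absorbed by doubling
$L$. Hence the density of $\bZ$ relative to the GOE law is proportional
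to $e^{dV}$, where $V$ is holomorphic with $\|\nabla V\|=O(\eps)$ on
each fixed ball of complex symmetric matrices.

By lemma~\ref{lem:gauss} in the appendix, whp
$\bZ=\bZ'+\sqrt{1-\eta}\,\bG$. Here $\eta\to0$, $\|\bZ'\|=o_P(1)$, and
$\bG$ is a GOE matrix independent of $\cF=\sigma(\bU,\bZ')$. For
$|y-2v/a|\le1$ put $t=(1-\eta)\varphi'^2$ and
\[
 \bK(y)=\bC(y)+\sqrt t\,\bG,\qquad
 \bC(y)=\eps^{-1}\big(F(\bI)-\bGam_{x_0+\eps y}^{-1}\big)+\varphi'\bZ' .
\]
By \eqref{eq:inertia}, condition (a) of lemma~\ref{lem:transfer} holds
with $\bH'=\bH$ and $e_*=0$. Using \eqref{eq:compress} for $\bT/c$,
$\bT_{x_0}$ and $\partial_x\bT_x|_{x_0}$, we find that whp
\begin{align*}
 F(\bI)&=h\bI+ch'(c)(\bGam-\bI)+O(\eps^2),\\
 \bGam_{x_0+\eps y}^{-1}&=h\bI-h^2(\bGam_{x_0}-h^{-1}\bI)+\eps ay\bI+O(\eps^2).
\end{align*}
Therefore
\[
 \bC(y)=\eps^{-1}(\bU^\top\hat\bT\bU-\varphi'\bI)-ay\bI+o_P(1).
\]
Differentiating $\bGam_x^{-1}$ gives $\bC'(y)=-a\bI+O(\eps)$ and
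$\bC''(y)=O(\eps)$ whp.

By \eqref{eq:compress}, the spectrum of $\bC(y)+ay\bI$ is
asymptotically semicircular with variance $\rho^2=v^2-\varphi'^2$, and
its largest eigenvalue is $2\rho+o_P(1)$. Substituting
$w+ay=1/g+\rho^2g$ with $0<g<1/\rho$, we get
$z(w)=1/g+v^2g-ay+o_P(1)$. The minimum is at $g=1/v$, where
$w+ay-2\rho=(v-\rho)^2/v\asymp1$. So the model is regular whp, with
$e(y)=2v-ay+o_P(1)$, $e'(y)=-a+o_P(1)$ and $s(y)=v+o_P(1)$.
Lemma~\ref{lem:transfer} now applies with $y_*=2v/a+o_P(1)$ and
$s_*=s_0v/a$.\qed

\section{Conclusion}

We have shown that the Tracy--Widom law for the power inverse Wishart
MAP estimator extends to general scale matrices, general covariance
matrices and real powers. Under the asymptotics of \cite{ns}, the scale
matrix affects neither the limit law nor the size of the fluctuations.
It does affect the centring, and when $p>n$ this can matter for every
integer power except $q=1$.

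Some questions remain. We have treated a floor that does not tend to
zero only for $\gamma=0$. For $\gamma=\infty$ and $\bSig\ne\bI$,
theorem~\ref{thm:split}(i) only reduces the problem to the
corresponding one for $\bS$. Finally, a closed form for $\hat\mu$
beyond the cases given in section~\ref{sec:asymp} would be useful.

\appendix
\section{Extracting a Gaussian component}

Running the heat flow backwards to produce a Gaussian component is an
idea of \cite{eprsy}, where it is applied to single matrix entries for
a short time. We apply it to the logarithm of the joint density and
control it with the tree formula of Brydges and Kennedy \cite{bk}.
Gradients and the Laplacian $\nabla^2$ refer to the form
$\tr(\bz\bz')$ on symmetric matrices.

\begin{lemma}\label{lem:gauss}
Let $\bZ$ be a random symmetric $d\times d$ matrix with $\|\bZ\|\le3$
whp. Suppose that for every fixed $L$ and all large $d$, its law on
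$\{\|\bz\|<L\}$ has a density proportional to $e^{dV}$ relative to the
GOE law. Suppose also that $V$ extends holomorphically to the complex
symmetric matrices of norm less than $L$, with $\sup\|\nabla V\|\to0$
there. Then, on an enlarged probability space, there are a matrix
$\bZ'$ and an independent GOE matrix $\bG$ such that whp
\[
 \bZ=\bZ'+\sqrt{1-\eta}\,\bG,\qquad \|\bZ'\|\le7\sqrt\eta .
\]
Here $\eta\to0$ depends only on the rates in the assumptions.
\end{lemma}

\pf By a diagonal argument it suffices to treat a fixed
$\eta=1/(1+T)$ with $T\ge1$. Put $L=4+3\sqrt T$ and
$k_0=\lceil10\log d\rceil$. Let $\delta\to0$ bound $\|\nabla V\|$ on
the complex ball of radius $8L$, and let $\tilde V$ be the Taylor
polynomial of $V$ at $0$ of degree $k_0$. By Cauchy's estimates,
$\|\nabla\tilde V\|\le2\delta$ and $|V-\tilde V|=o(1/d)$ on the ball of
radius $4L$.

Let $\bG_t$ be the symmetric matrix Brownian motion which is a GOE
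matrix at time $1$. Its generator is $\nabla^2/d$. With
$\operatorname{cum}_k$ denoting the $k$th cumulant, define
\[
 u^{(k)}_t(\bz)=\frac{d^{k-1}}{k!}
 \operatorname{cum}_k\big(\tilde V(\bz+\mathrm i\bG_t)\big),\qquad
 u_t=\sum_{k=1}^{k_0}u^{(k)}_t .
\]
These are real polynomials, and $u_0=\tilde V$. For any polynomial $f$,
the function $\mathbb Ef(\bz+\mathrm i\bG_t)$ is annihilated by
$\partial_t+\nabla^2/d$. Taking the logarithm of the formal moment
generating function gives
\begin{equation}\label{eq:hj}
 \partial_tu^{(k)}+\frac1d\nabla^2u^{(k)}
 +\sum_{i+j=k}\tr\big(\nabla u^{(i)}\nabla u^{(j)}\big)=0 .
\end{equation}

The tree formula \cite{bk,ar} states that for a polynomial $f$ of a
centred Gaussian vector $\xi$ with covariance $\sigma^2\bI$,
\[
 \operatorname{cum}_k(f(\xi))=\sum_{\mathcal T}\mathbb E_{\mathcal T}
 \Big[\prod_{ij\in\mathcal T}(\sigma^2\nabla_i\cdot\nabla_j)
 \prod_{i=1}^kf(\xi_i)\Big].
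\]
The sum is over the trees on $\{1,\dots,k\}$, and
$\mathbb E_{\mathcal T}$ refers to a probability measure under which
each $\xi_i$ has the law of $\xi$. In our case each edge carries the
factor $-2t/d$. A further gradient in $\bz$ selects a root. The
resulting term is evaluated from the leaves inwards: a vertex whose $j$
children have the values $\bE_1,\dots,\bE_j$ has the value
$D^j\nabla\tilde V[\bE_1,\dots,\bE_j]$. By Cauchy's estimates its norm
is at most $e^jj!\,M\prod_i\|\bE_i\|$, where $M$ bounds
$\|\nabla\tilde V\|$ on the unit ball about the point of evaluation.

For $\|\bz\|\le3L$ and $t\le T$, the maximum principle for polynomials
allows $M=2\delta\max(1,\|\bG_t\|/(3\sqrt T))^{k_0}$. The tail bound
for the GOE then gives $\mathbb EM^k\le2(2\delta)^k$ for $k\le k_0$ and
large $d$. The sum over rooted trees of the products of the factorials
$j!$ counts labelled plane trees, so it is at most $k!\,4^{k-1}$. By
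H\"older's inequality,
\[
 \|\nabla u_t^{(k)}(\bz)\|\le2(8eT)^{k-1}(2\delta)^k .
\]
Sum \eqref{eq:hj} over $k\le k_0$. The products missing from
$\tr(\nabla u)^2$ have $i+j>k_0$ and contribute at most
$d\,k_0^2\,O(\delta)^{k_0}$. So for $\|\bz\|\le3L$ and $t\le T$,
\begin{equation}\label{eq:approx}
 \|\nabla u\|=o(1),\qquad
 \partial_tu+\frac1d\nabla^2u+\tr(\nabla u)^2=o(1/d).
\end{equation}

Consider three laws for a path $(\bY_t)_{t\le T}$ of symmetric
matrices. Under $P_0$, $\bY_0$ is a GOE matrix and $\bY_t-\bY_0$ is an
independent copy of $\bG_t$. Under $P_1$, $\bY_0$ has the law of $\bZ$,
and the Brownian motion is given the drift $2\nabla u_t(\bY_t)$, set to
zero when $\|\bY_t\|>3L$. The law $P_2$ has density proportional to
$e^{du_T(\bY_T)}1\{\|\bY_T\|\le L\}$ relative to $P_0$. Let
\[
 \mathcal A=\big\{\|\bY_T\|\le L,\ \textstyle\sup_t\|\bY_t\|\le3L\big\}.
\]
By L\'evy's maximal inequality, $\sup_t\|\bG_t\|\le3\sqrt T$ whp. As
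the drift is $o(1)$, we get $P_1(\mathcal A)\to1$. Under $P_0$ the
process $\bY_t-(1+t)\eta\bY_T$ is independent of $\bY_T$ and is whp
bounded by $2L$. Its law and its independence of $\bY_T$ persist under
$P_2$, so $P_2(\mathcal A)\to1$.

On $\mathcal A$, Girsanov's theorem shows that the density of $P_1$
relative to $P_0$ is proportional to
\[
 \exp\Big\{d\Big(V(\bY_0)+\int_0^T\tr(\nabla u_t\,\mathrm d\bY_t)
 -\int_0^T\tr(\nabla u_t)^2\,\mathrm dt\Big)\Big\}.
\]
By It\^o's formula and \eqref{eq:approx}, this equals
$\exp(du_T(\bY_T)+o(1))$ uniformly on $\mathcal A$. Hence the total
variation distance between $P_1$ and $P_2$ tends to $0$. Under $P_2$,
the matrix $\bY_0-\eta\bY_T$ is $\sqrt{1-\eta}$ times a GOE matrix
independent of $\bZ'=\eta\bY_T$, and
$\|\bZ'\|\le\eta L\le7\sqrt\eta$. A maximal coupling of $\bZ$ with this
$\bY_0$ finishes the proof.\qed

\end{document}
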